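# Pauli shadow tomography needs adaptivity only in even dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gong and Zhang showed that estimating all Pauli expectation values of an $n$-qubit state from nonadaptive two-copy measurements takes exponentially many copies, although $O(n)$ copies suffice adaptively. We ask whether the same happens for qudits.

The answer depends on the parity of the local dimension $q$. If $q$ is odd, one fixed $q$-copy measurement recovers every expectation value, including its phase, from $O(n/\varepsilon^{2q})$ copies. Adaptive protocols cannot improve this rate even by measuring almost $n/\varepsilon^2$ copies at once. If $q$ is even, the same rate is achievable adaptively, but nonadaptive measurements on any fixed number of copies need exponentially many. We also determine both sample complexities, up to a logarithmic factor, for every set of Pauli operators and every fixed number of copies per measurement.

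## 1 Introduction

Joint measurements on a few copies of a state can make incompatible observables simultaneously accessible. For qubit Pauli strings $P$, the operators $P\otimes P$ commute, so Bell measurements reveal all the magnitudes $|\mathrm{tr}(P\sigma)|$ [1]. The signs are found in a second stage, whose measurement is computed from the magnitudes [2, 3].

Chen, Gong and Zhang [4] proved that this feedback is necessary. At constant accuracy, nonadaptive two-copy protocols need $\Omega(2^{n/2})$ copies, against $O(n)$ for adaptive ones. For qudits the missing sign becomes a complex phase, so one might expect feedback to matter at least as much. This suggests the following question:

> *Is the need for adaptivity a general feature of Pauli shadow tomography, or does it depend on the local dimension?*

We show that it occurs exactly when the dimension is even. Fix $q\ge2$, and put $\omega=e^{2\pi i/q}$, $d=q^n$ and $V=\mathbb Z_q^{2n}$. Let $X|u\rangle=|u+1\rangle$ and $Z|u\rangle=\omega^u|u\rangle$. For $x=(a,b)\in V$, the Pauli operator $W_x$ is $\bigotimes_{i=1}^n X^{a_i}Z^{b_i}$, multiplied by $\sqrt{-1}$ if its square would otherwise be $-I$.

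**Problem 1.1 (Qudit Pauli shadow tomography).** Let $A\subseteq V\setminus\{0\}$ be nonempty and let $0<\varepsilon\le1/10$. From copies of an unknown $n$-qudit state $\sigma$, estimate all the numbers $f(x)=\mathrm{tr}(W_x\sigma)$, $x\in A$, to within $\varepsilon$, with success probability at least $2/3$.

A *$k$-copy protocol* measures fresh batches of at most $k$ copies and keeps only classical information between batches. It may be randomized. It is *nonadaptive* if all its measurements are chosen before any outcome is seen. We write $N_k^{\rm ad}$ and $N_k^{\rm na}$ for the least worst-case number of copies with and without adaptivity. Implicit constants depend on $q$, and also on $k$ when $k$ is called fixed.

The closest work on qudits is by Nöller, Tran, Gachechiladze and Kueng [5]. They measure the commuting operators $W_x^{\otimes q}$ to obtain $f(x)^q$, and hence all magnitudes, from $O(n/\varepsilon^{2q})$ copies. They recover the phases in a further stage that depends on those magnitudes and is not computationally efficient. They also prove exponential lower bounds for $k<q$ when $4\nmid q$, and leave the case $4\mid q$ open.

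King, Wan and McClean [6] use the conjugate state to learn $f(x)$ up to a sign, and resolve that sign adaptively. For qubits, Li [7] gives an adaptive two-copy protocol that runs in time polynomial in $n$, $|A|$ and $1/\varepsilon$, and an adaptivity separation for a list of $n^2$ strings.

**Theorem 1.2.** *Let $A=V\setminus\{0\}$.*

*(a) If $q$ is odd, repeating one fixed $q$-copy measurement solves Problem 1.1 with $O(n/\varepsilon^{2q})$ copies. The measurement is a product of stabilizer measurements over the $n$ sites. Any one estimate can be computed with $O(n^2/\varepsilon^{2q})$ arithmetic operations.*

*(b) If $q$ is even and $2^r$ is the largest power of two dividing it, then $N_k^{\rm na}=\Omega(2^{rn}/\varepsilon^2)$ for every fixed $k$, whereas $N_q^{\rm ad}=O(n/\varepsilon^{2q})$.*

*(c) For each $q\ge3$ there is $\gamma>0$ such that $N_k^{\rm ad}=\Omega(n/\varepsilon^{2q})$, with a constant depending only on $q$, whenever*
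$$\varepsilon\ge2^{-\gamma\sqrt n}\qquad\text{and}\qquad k\le\frac{\gamma n}{\varepsilon^2\log_2(1/\varepsilon)}.$$

Thus in odd dimension neither adaptivity nor much larger batches improve on the fixed measurement. Some limit on $k$ is necessary in (c), since $O(n^2/\varepsilon^2)$ copies suffice with unrestricted measurements [8].

The source of the dichotomy is visible for qutrits. The operators $W_x\otimes W_x^\dagger\otimes W_x$ commute, and their expectation $|f(x)|^2f(x)$ determines $f(x)$. In general, such products of $j$ factors commute exactly when $q\mid j$, and they distinguish $f(x)$ from $-f(x)$ exactly when $j$ is odd. The two conditions are compatible only for odd $q$.

Our second theorem shows that these products account for the power of all few-copy measurements. For a distribution $\mu$ on $V$, define
$$\beta_j(\mu)=\max_\phi\ \mathbb E_{x\sim\mu}\big|\mathrm{tr}(W_x^{\otimes j}\phi)\big|^2,$$
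where $\phi$ ranges over states. With $\mu$ ranging over distributions on $A$, put
$$\delta^{\rm ad}=\min_\mu\max_{1\le j\le k}\varepsilon^{2j}\beta_j(\mu),\qquad
\delta^{\rm na}=\min_\mu\max_{\substack{1\le j\le k\\ j\text{ odd}}}\varepsilon^{2j}\beta_j(\mu).$$

**Theorem 1.3.** *For fixed $q$ and $k$, every $A$ and $\varepsilon$, and $*\in\{{\rm ad},{\rm na}\}$,*
$$\Omega(1/\delta^*)\le N_k^*\le O\big(\log(2|A|)/\delta^*\big).$$

The adaptive half extends the minimax characterization that Chen, Gong and Ye [2] gave for qubits. The nonadaptive half says that giving up adaptivity removes precisely the even values of $j$.

**Corollary 1.4.** *Fix $q$ and $k$.*

*(i) For $A=V\setminus\{0\}$,*
$$\frac1{\delta^{\rm ad}}=\Theta\Big(\min_{j\mid q,\ j\le k}\frac{(q/j)^n}{\varepsilon^{2j}}\Big),\qquad
\frac1{\delta^{\rm na}}=\Theta\Big(\min_{j\mid q,\ j\le k,\ j\text{ odd}}\frac{(q/j)^n}{\varepsilon^{2j}}\Big).$$

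*(ii) If $q$ is odd, then for every $A$,*
$$N_k^{\rm na}=O\big(\log(2|A|)\,(N_k^{\rm ad})^{(q-1)/2}\big).$$

*(iii) If $q=2$, then for every $A$, $N_1^{\rm na}=O(\log(2|A|)\,N_k^{\rm na})$.*

By (i), the exponent in Theorem 1.2(b) is exact at constant $\varepsilon$ once $k\ge q/2^r$. Our adaptive lower bounds hold even for estimating magnitudes, so (i) also settles the case $4\mid q$ left open in [5].

By (ii), no choice of Pauli operators gives a polynomial-versus-exponential separation in odd dimension, and for qutrits adaptivity saves at most a logarithm. By (iii), nonadaptive few-copy measurements on qubits gain at most a logarithm over single-copy ones.

Finally, we remove the logarithmic gap in the original setting of [4].

**Proposition 1.5.** *For $q=2$ and $A=V\setminus\{0\}$, we have $N_2^{\rm na}=\Theta(n2^n/\varepsilon^2)$.*

## 2 Proofs of the main results

### 2.1 Preliminaries

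We write $\langle B\rangle_\phi=\mathrm{tr}(B\phi)$. The operator norm is $\|B\|$, and $\|B\|_2^2=\mathrm{tr}(B^\dagger B)/\mathrm{tr}(I)$ defines the normalized Hilbert–Schmidt norm. The $W_x$ form an orthonormal basis for the latter, and $W_xW_y$ is a phase times $W_{x+y}$.

For $c\in\mathbb Z^\ell$, let $W_x^c=W_x^{c_1}\otimes\cdots\otimes W_x^{c_\ell}$, and let $|c|$ be the number of nonzero entries of $c$. With $[(a,b),(a',b')]=b\cdot a'-a\cdot b'$, we have
$$W_x^cW_y^{c'}=\omega^{(c\cdot c')[x,y]}\,W_y^{c'}W_x^c.\tag{1}$$
This role of the dot product modulo $q$ is familiar from the study of the Clifford commutant [9].

**Lemma 2.1.** *Let $j\ge1$ and $g=\gcd(j,q)$.*

*(a) If $c\in\{0,\pm1\}^\ell$ and $|c|=j$, then $\max_\phi\mathbb E_{x\sim\mu}|\langle W_x^c\rangle_\phi|^2=\beta_j(\mu)$.*

*(b) If $\mu$ is uniform on $V$ or on $V\setminus\{0\}$, then $\beta_j(\mu)\le(g/q)^n$.*

*(c) Every $\mu$ satisfies $\beta_j(\mu)\ge\frac12(g/q)^n$.*

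*Proof.* (a) The unitary $|u\rangle\mapsto|-u\rangle$ conjugates every $W_x$ to a phase times $W_x^{-1}$. Apply it to the registers with $c_i=-1$, and discard those with $c_i=0$.

(b) Put $U_x=W_x^{\otimes j}$ and $B=\mathbb E_{x\in V}\,U_x\otimes U_x^\dagger$. Then
$$\mathbb E_x|\langle U_x\rangle_\phi|^2=\langle B\rangle_{\phi\otimes\phi}\le\|B\|.$$
Using (1) and substituting $z=y-x$ gives
$$B^\dagger B=\mathbb E_{x,y}\,U_x^\dagger U_y\otimes U_xU_y^\dagger
=\mathbb E_{x,z}\,\omega^{-j[x,z]}U_z\otimes U_z^\dagger
=\mathbb E_z\,\mathbf 1[jz=0]\,U_z\otimes U_z^\dagger .$$
Hence $\|B\|^2\le(g/q)^{2n}$. Removing $x=0$, whose term equals $1$, can only lower the average.

(c) The subgroup $\{(a,b):ja=0\}$ has index $(q/g)^n$, and its operators $U_x$ commute. The orbit of a common eigenvector under all the $U_x$ therefore spans an invariant subspace of dimension $D\le(q/g)^n$. For any unitary $U$ on that subspace, a Haar-random vector satisfies
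$$\mathbb E|\langle U\rangle|^2=\frac{|\mathrm{tr}\,U|^2+D}{D(D+1)}\ge\frac1{2D}.$$
Averaging over $x\sim\mu$ proves the claim. ∎

**The hard states.** Put $\alpha=5\varepsilon\le1/2$. For $x\ne0$, as in [4, 5], let
$$H_x=\frac{W_x+W_x^\dagger}{2},\qquad \sigma_x^\pm=\frac{I\pm\alpha H_x}{d}.$$
The expectation of $W_x$ in $\sigma_x^\pm$ is $\pm\alpha/2$ if $2x\ne0$, and $\pm\alpha$ if $2x=0$. The expectation of $W_y$ is zero for $y\notin\{0,x,-x\}$.

In the lower bounds we may refine each POVM on $\ell$ copies to a rank-one POVM $\{w_s|\psi_s\rangle\langle\psi_s|\}$. Let $p_0$ and $p_x^\pm$ be its outcome distributions on copies of $I/d$ and $\sigma_x^\pm$, and let $\mathbb E_\psi$ denote the average under $p_0$. Since $\mathbb E_\psi|\psi\rangle\langle\psi|=I/d^\ell$, every fixed operator $B$ satisfies
$$\mathbb E_\psi|\langle B\rangle_\psi|^2\le\mathbb E_\psi\|B\psi\|^2=\|B\|_2^2.\tag{2}$$
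The likelihood ratios $p_x^\pm/p_0$ are
$$L_x^\pm(\psi)=\langle(I\pm\alpha H_x)^{\otimes\ell}\rangle_\psi
=\sum_{c\in\{0,\pm1\}^\ell}(\pm\alpha/2)^{|c|}\langle W_x^c\rangle_\psi .\tag{3}$$
We will use the standard inequalities $\mathrm{KL}\le\ln(1+\chi^2)\le\chi^2$.

### 2.2 The nonadaptive protocol in odd dimension

Let $c^{(j)}=(1,-1,1,\dots)$ have length $j$. Then
$$\mathrm{tr}(W_x^{c^{(j)}}\sigma^{\otimes j})=F_j(f(x)),\qquad
F_j(z)=\begin{cases}|z|^{j-1}z&j\text{ odd},\\ |z|^j&j\text{ even}.\end{cases}$$
For odd $j$, the map $F_j$ is a bijection of $\mathbb C$, and
$$|F_j(z)-F_j(z')|\ge(|z-z'|/2)^j.\tag{4}$$
To see this, put $s=|z|^{j-1}$ and $s'=|z'|^{j-1}$. Then
$$\mathrm{Re}\big[(sz-s'z')\overline{(z-z')}\big]=\frac{s+s'}2|z-z'|^2+\frac{s-s'}2\big(|z|^2-|z'|^2\big).$$
The last term is nonnegative and $s+s'\ge(|z-z'|/2)^{j-1}$, which gives (4).

*Proof of Theorem 1.2(a).* At each site $i$, measure the following two operators across the $q$ copies:
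$$\mathbf X_i=X\otimes X^{-1}\otimes\cdots\otimes X,\qquad
\mathbf Z_i=Z\otimes Z^{-1}\otimes\cdots\otimes Z.$$
They commute by (1). Denote the outcomes by $\omega^{u_i}$ and $\omega^{v_i}$.

For $x=(a,b)$ we have $W_x^{-1}=\omega^{a\cdot b}W_{-x}$, so
$$W_x^{c^{(q)}}=\omega^{\frac{q-1}2a\cdot b}\prod_i\mathbf X_i^{a_i}\mathbf Z_i^{b_i}.$$
Thus the statistic $\omega^{\frac{q-1}2a\cdot b+a\cdot u+b\cdot v}$ has modulus one and mean $F_q(f(x))$.

By Hoeffding's inequality and a union bound, $O(n/\varepsilon^{2q})$ repetitions estimate all these means to within $(\varepsilon/2)^q$ with probability at least $2/3$. Applying $F_q^{-1}$ gives error at most $\varepsilon$, by (4). Evaluating the statistic takes $O(n)$ operations per repetition. ∎

### 2.3 Proof of the characterization

We now prove Theorem 1.3.

**Lower bounds.** Consider any rank-one POVM on at most $k$ copies. Only terms with odd $|c|$ survive in $L_x^+-L_x^-$. Take $\mu$ attaining $\delta^{\rm na}$. By (3), Minkowski's inequality and Lemma 2.1(a),
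$$\big(\mathbb E_{x\sim\mu}\mathbb E_\psi|L_x^+-L_x^-|^2\big)^{1/2}
\le2\sum_{|c|\text{ odd}}(5/2)^{|c|}\sqrt{\delta^{\rm na}}\le2\cdot6^k\sqrt{\delta^{\rm na}}.$$
Since $L_x^\pm\ge2^{-k}$, it follows that
$$\mathbb E_{x\sim\mu}\,\mathrm{KL}(p_x^+\|p_x^-)\le4\cdot72^k\,\delta^{\rm na}.$$

For each $x\in A$, a successful protocol distinguishes $\sigma_x^+$ from $\sigma_x^-$. By Pinsker's inequality, the two transcript distributions then have divergence at least $2/9$. For a nonadaptive protocol, conditioned on its random seed, the divergence is a sum over measurements that do not depend on $x$. Averaging over $\mu$ gives $N_k^{\rm na}=\Omega(1/\delta^{\rm na})$.

For adaptive protocols, take $\mu$ attaining $\delta^{\rm ad}$. The same calculation, summed over all $c\neq0$, gives
$$\mathbb E_{x\sim\mu}\,\mathrm{KL}(p_0\|p_x^+)\le72^k\,\delta^{\rm ad}.$$
Even a protocol for magnitudes distinguishes $I/d$ from $\sigma_x^+$. The chain rule expresses the transcript divergence as the expected sum of these one-step divergences along a run on $I/d$. That run does not depend on $x$, so averaging over $\mu$ gives $N_k^{\rm ad}=\Omega(1/\delta^{\rm ad})$.

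**Upper bounds.** We use Bell measurements against a known state, chosen by a minimax argument as in [2].

For $y\in V^j$, write $W_y=W_{y_1}\otimes\cdots\otimes W_{y_j}$, and extend the form $[\cdot,\cdot]$ by summing over the $j$ components. A state $\phi$ on $j$ registers defines the POVM $E_y=W_y\phi W_y^\dagger/d^j$. Expanding $\phi$ in the Pauli basis gives
$$\sum_y\omega^{-[y,z]}E_y=\overline{\langle W_z\rangle_\phi}\;W_z .$$
Take $z=(x,-x,x,\dots)$. Measuring $\sigma^{\otimes j}$ then yields, simultaneously for all $x$, statistics $\zeta_x=\omega^{-[y,z]}$ of modulus one with
$$\mathbb E\,\zeta_x=\overline{\langle W_x^{c^{(j)}}\rangle_\phi}\;F_j(f(x)).\tag{5}$$

By Lemma 2.1(a) and the minimax theorem, there is a distribution $\nu$ on pairs $(j,\phi)$ such that
$$\mathbb E_\nu\,\varepsilon^{2j}|\langle W_x^{c^{(j)}}\rangle_\phi|^2\ge\delta^*\qquad\text{for all }x\in A.$$
Here $j\le k$, and $j$ is odd in the nonadaptive case. For each $x$ we can therefore fix a value $j_x$ with
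$$\kappa_x:=\mathbb E_\nu\,\mathbf 1[j=j_x]\,|\langle W_x^{c^{(j)}}\rangle_\phi|^2\ge\frac{\delta^*}{k\,\varepsilon^{2j_x}}.$$

Repeatedly draw $(j,\phi)\sim\nu$ and perform the corresponding POVM. The variable
$$Y_x=\mathbf 1[j=j_x]\,\langle W_x^{c^{(j)}}\rangle_\phi\,\zeta_x$$
has mean $\kappa_xF_{j_x}(f(x))$, and satisfies $\mathbb E|Y_x|^2=\kappa_x$ and $|Y_x|\le1$. By Bernstein's inequality, $O(\log(2|A|)/\delta^*)$ repetitions estimate every $F_{j_x}(f(x))$ to within $(\varepsilon/8)^{j_x}$, with probability at least $9/10$. In the nonadaptive case, (4) finishes the proof.

In the adaptive case, first suppose that $\delta^{\rm ad}>\varepsilon^4$. Then the inner maximum is attained at $j=1$ for every $\mu$, so $\delta^{\rm ad}=\delta^{\rm na}$ and we are done.

Otherwise we append the mimicking-state step of [2, 3]. The estimates above give numbers $m_x$ within $\varepsilon/4$ of $|f(x)|$. Find a state $\phi$ with
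$$\big||\langle W_x\rangle_\phi|-m_x\big|\le\varepsilon/4\qquad\text{for all }x\in A.$$
One exists because $\sigma$ qualifies.

If $m_x<3\varepsilon/4$, output $0$. For all other $x$ we have $|\langle W_x\rangle_\phi|\ge\varepsilon/2$. Use (5) with $j=1$ to estimate $\overline{\langle W_x\rangle_\phi}f(x)$ to within $\varepsilon^2/2$, and divide. With failure probability $1/10$, this takes $O(\log(2|A|)/\varepsilon^4)$ further copies, which is within the claimed bound. ∎

### 2.4 Consequences

*Proof of Corollary 1.4.* Lemma 2.1(b) and (c) show that, for the full set, $\delta^*$ is within a factor of two of the largest permitted value of $\varepsilon^{2j}(\gcd(j,q)/q)^n$. Replacing $j$ by $\gcd(j,q)$ cannot decrease this value, and it keeps an odd $j$ odd. This proves (i).

For the other parts, fix $\mu$ and define $\beta(U)=\max_\phi\mathbb E_{x\sim\mu}|\langle U_x\rangle_\phi|^2$ for any family of unitaries $(U_x)$. If $(C_x)$ is a commuting family of unitaries, then
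$$\beta(U\otimes C)=\beta(U).$$
For one inequality, tensor a state with a common eigenvector of the $C_x$. For the other, dephase the second register in a common eigenbasis and use convexity.

Taking $C=W^{\otimes q}$ gives $\beta_{j+q}=\beta_j$. If $q\mid j+j'$, then both $W^{\otimes j'}\otimes\overline W^{\otimes j'}$ and $W^{\otimes(j+j')}$ are commuting families. Hence
$$\beta_j=\beta\big(W^{\otimes j}\otimes W^{\otimes j'}\otimes\overline W^{\otimes j'}\big)=\beta\big(\overline W^{\otimes j'}\big)=\beta_{j'}.$$
So $\beta_j$ depends only on $\pm j$ modulo $q$. Also $\beta_{tj}\ge\beta_j^t$, by Jensen's inequality applied to the state $\phi^{\otimes t}$.

Now let $q$ be odd, $j\le k$ and $g=\gcd(j,q)$. Since $j/g$ is a unit modulo $q/g$, there is $1\le t\le(q-1)/2$ with $tj\equiv\pm g\pmod q$. The number $g$ is odd and at most $j$, and
$$\varepsilon^{2g}\beta_g=\varepsilon^{2g}\beta_{tj}\ge(\varepsilon^{2j}\beta_j)^t\ge(\varepsilon^{2j}\beta_j)^{(q-1)/2}.$$
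Thus $\delta^{\rm na}\ge(\delta^{\rm ad})^{(q-1)/2}$, and Theorem 1.3 gives (ii).

For $q=2$, we have $\beta_j=\beta_1$ for all odd $j$. Hence $\delta^{\rm na}$ does not depend on $k$, which gives (iii). ∎

Theorem 1.2(b) follows from (i) and Theorem 1.3. Every odd divisor $j$ of $q$ has $q/j\ge2^r$, while an adaptive protocol may use $j=q$.

### 2.5 Proof of the lower bound for large batches

The argument of Section 2.3 loses a factor exponential in $k$, because it treats every term of (3) as accessible at once. To prove Theorem 1.2(c), we show that a measurement effectively accesses only a family of vectors $c$ that are orthogonal modulo $q$. Such a family contains few vectors of low weight.

We use the Ray-Chaudhuri–Wilson theorem [10]: for $1\le s\le h\le\ell$, a family of $h$-element subsets of $[\ell]$ whose pairwise intersections take at most $s$ sizes has at most $\binom\ell s$ members.

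**Lemma 2.2.** *Suppose $\mathcal K\subseteq\{0,\pm1\}^\ell\setminus\{0\}$ satisfies $q\mid c\cdot c'$ for all $c,c'\in\mathcal K$, including $c=c'$. Then*
$$\sum_{c\in\mathcal K}(\alpha/2)^{2|c|}\le\Gamma:=(1+\alpha^{2q})^\ell-1.$$

*Proof.* Every weight in $\mathcal K$ has the form $qs$. Fix $\xi\in\{\pm1\}^\ell$, and consider the vectors of weight $qs$ that agree with $\xi$ on their support. Their supports are distinct, and their dot products are the sizes of the intersections. These sizes lie in $\{0,q,\dots,q(s-1)\}$, so there are at most $\binom\ell s$ such vectors.

Averaging over $\xi$ shows that $\mathcal K$ has at most $2^{qs}\binom\ell s$ vectors of weight $qs$. Summing over $s\ge1$ proves the lemma. ∎

**Lemma 2.3.** *Let $R_1,\dots,R_M$ be projectors indexed by the vertices of a graph, with weights $u_i\in[0,1]$. Suppose adjacent projectors commute, and distinct nonadjacent ones satisfy $\|R_iR_j\|\le\eta$. Then*
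$$\Big\|\sum_iu_iR_i\Big\|\le\max_{\mathcal K\text{ clique}}\sum_{i\in\mathcal K}u_i+2M^2\eta.$$

*Proof.* We use induction on $M$. Write the sum as $u_1R_1+B+B'$, where $B$ collects the neighbors of vertex $1$ and $B'$ its nonneighbors. Put $Q=I-R_1$. Then
$$\|B'-QB'Q\|=\|R_1B'+QB'R_1\|\le2(M-1)\eta.$$
Since $B$ commutes with $R_1$, replacing $B'$ by $QB'Q$ turns the sum into
$$R_1(u_1I+B)R_1+Q(B+B')Q.$$
This operator is block diagonal, so its norm is at most $\max\{u_1+\|B\|,\|B+B'\|\}$. Apply the induction hypothesis to $B$ and to $B+B'$, and use $2(M-1)^2+2(M-1)\le2M^2$. ∎

Now assume the hypotheses of Theorem 1.2(c), and set
$$h=\Big\lfloor\frac{n}{120\log_2(1/\varepsilon)}\Big\rfloor.$$
If $\gamma$ is small enough in terms of $q$, those hypotheses force $n$ to be large and imply
$$h\ge2q\log_2(1/\varepsilon),\qquad k\varepsilon^2\le h/200.\tag{6}$$

**Lemma 2.4.** *For every rank-one POVM on $1\le\ell\le k$ copies, there is a function $e\ge0$ with $\mathbb E_{x\ne0}\,e(x)\le24\cdot2^{-n/4}$ such that*
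$$\mathrm{KL}(p_x^+\|p_0)\le6\ell\alpha^{2q}+e(x)\qquad\text{for all }x\ne0.$$

*Proof.* In this proof $\mathbb E_x$ is uniform on $V$. Put $v_c=(\alpha/2)^{|c|}$ and $\eta=2^{-n/3}$.

*High weights.* For $x\neq0$, let
$$S_x=\sum_{|c|>h}v_cW_x^c=\sum_{J\subseteq[\ell],\ |J|>h}\alpha^{|J|}H_x^{\otimes J}.$$
The terms on the right are orthogonal because $H_x$ is traceless. By (6),
$$\|S_x\|_2^2\le4^{-h}(1+4\alpha^2)^\ell\le4^{-h}\exp(h/2)\le2^{-h}\le\alpha^{2q}\le\Gamma.\tag{7}$$
From now on we consider only vectors with $1\le|c|\le h$. Their number $M$ satisfies
$$M\le\varepsilon^{-2h}(1+2\varepsilon^2)^\ell\le\varepsilon^{-3h}\le2^{n/40}.$$

*Commuting families.* Call $c$ *isotropic* if $q$ divides $|c|$. For such $c$, the operators $W_x^c$ commute, so they have a joint spectral decomposition
$$W_x^c=\sum_\lambda\lambda(x)\Pi_{c,\lambda}.$$
Since $W_x^cW_y^c$ is a phase times $W_{x+y}^c$, the ratio of two distinct functions $\lambda$ is a nontrivial character of $V$. These functions are therefore orthonormal, and
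$$\Pi_{c,\lambda}=\mathbb E_x\,\overline{\lambda(x)}\,W_x^c.$$

Let $c$ and $c'$ be isotropic. If $q\mid c\cdot c'$, their projectors commute. Otherwise, conjugating by $W_y^c$ and using (1) shows that $\Pi_{c,\lambda}W_x^{c'}\Pi_{c,\lambda}=0$ unless $(c\cdot c')x=0$. This last condition holds for at most a $4^{-n}$ fraction of $V$. Hence
$$\|\Pi_{c,\lambda}\Pi_{c',\lambda'}\|^2=\|\Pi_{c,\lambda}\Pi_{c',\lambda'}\Pi_{c,\lambda}\|\le4^{-n}.$$

For each outcome $\psi$, let $R_c$ be the sum of those $\Pi_{c,\lambda}$ with $\langle\Pi_{c,\lambda}\rangle_\psi\ge\eta$. It depends on $\psi$ but not on $x$, and it has at most $1/\eta$ summands. Therefore
$$\|R_cR_{c'}\|\le\eta^{-2}2^{-n}=\eta\qquad\text{if }q\nmid c\cdot c'.\tag{8}$$

*Decomposing the likelihood ratio.* Write
$$L_x^+(\psi)-1=\langle S_x\rangle_\psi+\langle G_x\rangle_\psi+\Delta_x(\psi),\qquad
G_x=\sum_{c\text{ isotropic}}v_cW_x^cR_c.$$
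The remainder $\Delta_x$ has one term for each $c$. If $c$ is not isotropic, Lemma 2.1 gives $\mathbb E_x|\langle W_x^c\rangle_\psi|^2\le2^{-n}\le\eta$. If $c$ is isotropic, orthonormality gives
$$\mathbb E_x|\langle W_x^c(I-R_c)\rangle_\psi|^2=\sum_{\lambda:\ \langle\Pi_{c,\lambda}\rangle_\psi<\eta}\langle\Pi_{c,\lambda}\rangle_\psi^2\le\eta.$$
By Minkowski's inequality,
$$\mathbb E_x|\Delta_x(\psi)|^2\le M^2\eta.\tag{9}$$

*The main term.* With sums over isotropic vectors,
$$|\langle G_x\rangle_\psi|^2\le\|G_x\psi\|^2
=\Big\langle\sum_cv_c^2R_c\Big\rangle_\psi+\sum_{c\ne c'}v_cv_{c'}\langle W_x^{-c}R_cR_{c'}W_x^{c'}\rangle_\psi.$$
Join $c$ and $c'$ when $q\mid c\cdot c'$. By (8) and Lemmas 2.2 and 2.3, the first term is at most $\Gamma+2M^2\eta$.

For the cross terms, put
$$z_{c,c'}(x)=\mathbb E_\psi\langle W_x^{-c}R_cR_{c'}W_x^{c'}\rangle_\psi.$$
We claim that $\mathbb E_x|z_{c,c'}(x)|\le\eta$. If $q\nmid c\cdot c'$, this follows from (8).

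Otherwise all four factors commute. Choose phases $\theta_x$ with $\theta_xz_{c,c'}(x)=|z_{c,c'}(x)|$, and set $B=\mathbb E_x\,\theta_xW_x^{c'-c}$. This operator does not depend on $\psi$, so (2) gives
$$\mathbb E_x|z_{c,c'}(x)|=\mathbb E_\psi\langle R_cR_{c'}B\rangle_\psi\le\mathbb E_\psi\|B\psi\|\le\|B\|_2.$$
Some entry $t$ of $c'-c$ lies in $\{\pm1,\pm2\}$, and it is nonzero modulo $q$ because $q\ge3$. Orthogonality of the Pauli operators now gives
$$\|B\|_2^2\le\Pr_{x,y}[t(x-y)=0]\le4^{-n},$$
which proves the claim.

*Conclusion.* Combining these estimates with (2) and (7), we obtain $\chi^2(p_x^+\|p_0)\le6\Gamma+e(x)$, where
$$e(x)=3\Big(2M^2\eta+\sum_{c\ne c'}|z_{c,c'}(x)|+\mathbb E_\psi|\Delta_x(\psi)|^2\Big).$$
By (9) and the claim, $\mathbb E_x\,e(x)\le12M^2\eta\le12\cdot2^{-n/4}$. Conditioning on $x\ne0$ costs at most a factor of two. Finally,
$$\mathrm{KL}(p_x^+\|p_0)\le\ln(1+6\Gamma+e(x))\le6\ln(1+\Gamma)+e(x)\le6\ell\alpha^{2q}+e(x).\qquad∎$$

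*Proof of Theorem 1.2(c).* An adaptive protocol could make $e(x)$ large once it has learned enough about $x$. We control this by a standard stopped change of measure.

Suppose the protocol uses at most $N$ copies. Let $\mathbf P_x$ and $\mathbf P_0$ be the laws of its transcript, including the seed, on $\sigma_x^+$ and $I/d$. For fixed $x$, let $\Lambda_t$ be their likelihood ratio after $t$ measurements. Put $K=2^{n/8}$. Let $\tau$ be the first time that $\Lambda_t>K$, or the final time if this never happens.

The event $\{t\le\tau\}$ and the function $e_t$ of the $t$-th measurement are determined before that measurement. On this event, $\Lambda_{t-1}\le K$. The chain rule and Lemma 2.4 therefore give
$$\mathbb E_{\mathbf P_x}\ln\Lambda_\tau\le6N\alpha^{2q}+K\,\mathbb E_{\mathbf P_0}\sum_te_t(x).$$
By (6), $2^{-n/8}\le2^{-h}\le\alpha^{2q}$. Averaging over $x\ne0$ thus yields
$$\mathbb E_{x\ne0}\,\mathbb E_{\mathbf P_x}\ln\Lambda_\tau\le30N\alpha^{2q}.\tag{10}$$

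Let $\mathcal E_x$ be the event that the estimates of modulus greater than $\varepsilon$ are exactly those at $\pm x$. Then $\mathbf P_x(\mathcal E_x)\ge2/3$ and $\sum_x\mathbf P_0(\mathcal E_x)\le2$. Moreover,
$$\mathbf P_x(\mathcal E_x\text{ and }\Lambda_\tau\le K)\le K\,\mathbf P_0(\mathcal E_x).$$
It follows that
$$\mathbb E_{x\ne0}\,\mathbf P_x(\Lambda_\tau>K)\ge\frac23-\frac{2K}{q^{2n}-1}\ge\frac12.$$
Since $u\ln u\ge-1$, the event $\{\Lambda_\tau\le K\}$ contributes at least $-1$ to $\mathbb E_{\mathbf P_x}\ln\Lambda_\tau$. The left side of (10) is therefore at least $\frac12\ln K-1=\Omega(n)$. ∎

### 2.6 The tight bound for two copies of a qubit state

*Proof of Proposition 1.5.* Theorem 1.3 and Corollary 1.4(i) give the upper bound, and also the lower bound for bounded $n$.

For large $n$, let $m=\lfloor n/2\rfloor$. Let $G$ be the conjugate of the group $\{I,Z\}^{\otimes m}\otimes I$ by a uniformly random Clifford unitary, and let $P$ be uniform in $G\setminus\{I\}$. Define
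$$\rho=\frac1d\Big(I+2\varepsilon\sum_{Q\in G\setminus\{I\}}Q\Big),\qquad\rho_P=\rho-\frac{4\varepsilon P}{d}.$$
Both are states, since $\rho\succeq(1-2\varepsilon)I/d$.

Given $G$, a successful run on $\rho_P$ identifies $P$ as the only element with negative expectation. By Fano's inequality, the transcript distributions on $\rho_P$ and $\rho$ have average divergence $\Omega(n)$.

Fix one measurement of a nonadaptive protocol, regarded as acting on two copies. Its divergence is at most $2\,\mathbb E_\psi\langle B\rangle_\psi^2$, where
$$B=d^2(\rho^{\otimes2}-\rho_P^{\otimes2})
=4\varepsilon\Big(P\otimes I+I\otimes P+2\varepsilon\sum_{Q\in G\setminus\{I,P\}}(P\otimes Q+Q\otimes P)\Big).$$
Up to sign, $P$ is a uniform nonidentity Pauli string. By Lemma 2.1, $\langle P\otimes I\rangle_\psi$ and $\langle I\otimes P\rangle_\psi$ have root mean square at most $2^{-n/2}$.

Index the sum by preimages under the Clifford unitary. Up to signs, each pair $(P,Q)$ is then uniform over the $\Theta(16^n)$ pairs of distinct commuting nonidentity strings. The sum of $\langle P\otimes Q\rangle_\psi^2$ over all pairs of strings is $4^n$. Hence each of the fewer than $2^{m+1}$ remaining terms has root mean square $O(2^{-n})$.

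By Minkowski's inequality, the average divergence per measurement is $O(\varepsilon^22^{-n})$. Thus $\Omega(n2^n/\varepsilon^2)$ measurements are necessary. ∎

## 3 Discussion

For Pauli observables and a fixed number of copies per measurement, adaptivity amounts to the ability to use even moments of the expectation values. In odd dimension an odd moment can always replace an even one at polynomial cost. In even dimension the replacement can be exponentially expensive, and the separation of [4] is the smallest instance of this obstruction.

Some quantitative questions remain. We do not know the best exponent in Corollary 1.4(ii) for $q\ge5$, or whether the factor $n$ in Proposition 1.5 persists for every fixed $k$. It would also be interesting to locate the exact batch size at which the rate $n/\varepsilon^{2q}$ can first be beaten for $q\ge3$, and to decide whether adaptivity starts to help in odd dimension beyond it.
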